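\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathbb B}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
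\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Non-convergence to the optimal risk without inactive neurons:\\
Adam and stochastic gradient descent for deep neural networks\\
with smooth and leaky activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Jentzen, and Riekert proved that stochastic gradient descent (SGD) methods miss the optimal true risk of a neural network with positive probability, and with high probability if the network is extremely deep. Their theorems require an activation that is constant on an interval. We remove this requirement, under conditions on the learning rates and, for adaptive methods such as Adam, on the batch sizes. For tanh, logistic, softplus, GELU, SiLU, and similar activations, we prove non-convergence with positive probability for every architecture and an open and dense set of data distributions. For leaky ReLU, ELU, and SELU, we prove it under explicit conditions on the data. For the smooth activations we also prove a high-probability theorem, which allows any initialization and needs no relation between depth and width. It states that, for a data distribution that is generic in the sense of Baire, the probability of reaching the optimal risk along a growing sequence of architectures is infinitely often below any prescribed positive sequence.
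\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic gradient descent (SGD) and its adaptive variants, above all Adam \cite{KB}, are applied to artificial neural networks (ANNs) in order to make the true risk small. A basic question is whether the risk of the iterates tends to the smallest risk available in the chosen architecture. Do, Jentzen, and Riekert \cite{DJR} gave two negative answers. For every architecture and every non-constant regression function, the optimal risk is missed with positive probability \cite[Theorem 1.2]{DJR}. This probability tends to one if the depth outgrows $\exp(C\,\mathrm{width}^2)$ for every $C$ \cite[Theorem 1.3]{DJR}.

Both theorems assume that the activation is constant on an interval. A layer can then be inactive at initialization, and its parameters never move. The assumption fails for the classical sigmoidal activations and for GELU and SiLU. It also fails for leaky ReLU and ELU, which are the usual remedy for inactive neurons. With these activations no parameter is frozen, so the training dynamics have to be controlled for all times. We extend both theorems to such activations.

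\begin{enumerate}[(i)]
\item Theorem~\ref{thm:pos} gives non-convergence \emph{with strictly positive probability} for smooth activations with a finite limit at $-\infty$ and for activations with an affine piece. Its special case for standard SGD and Adam is Theorem~\ref{intro:pos}.
\item Theorem~\ref{thm:high} gives non-convergence \emph{with high probability} for large ANNs with smooth activations. The networks may be deep or wide, and the initialization is arbitrary. Its version for standard SGD and Adam is Theorem~\ref{intro:high}.
\end{enumerate}

\subsection{Deep ANNs and their training}\label{sub:ann}

We fix $d,\delta\in\N$ and real numbers $a<b$, and we put $\cX=[a,b]^d$. Euclidean norms and the associated operator norms are denoted by $|\cdot|$.

\begin{definition}
An \emph{architecture} is a vector $\ell=(\ell_0,\dots,\ell_L)\in\N^{L+1}$ with $L\ge2$, $\ell_0=d$, and $\ell_L=\delta$. Its \emph{hidden widths} are $\ell_1,\dots,\ell_{L-1}$, and we put $\fd(\ell)=\sum_{v=1}^L\ell_v(\ell_{v-1}+1)$. A parameter vector $\theta\in\R^{\fd(\ell)}$ consists of weights $W_v\in\R^{\ell_v\times\ell_{v-1}}$ and biases $B_v\in\R^{\ell_v}$. For an activation $A\in C(\R,\R)$, acting componentwise, and $x\in\R^d$ we set
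\[
 z^1_\theta(x)=W_1x+B_1,\qquad z^{v+1}_\theta(x)=W_{v+1}A(z^v_\theta(x))+B_{v+1},\qquad \cN_\theta(x)=z^L_\theta(x).
\]
The components of $z_\theta^1(x),\dots,z_\theta^{L-1}(x)$ are called the \emph{pre-activations}.
\end{definition}

Let $\cP$ be the set of all Borel probability measures on $\cX\times\R^\delta$ with finite second moment, equipped with the quadratic Wasserstein distance $\cW$. This metric space is complete, and the finitely supported measures are dense in it. Convergence in $\cP$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth (see \cite[Theorems 6.9 and 6.18]{Vil}). For $\nu\in\cP$, the true risk and the risk of the best constant predictor are
\[
 \fL_\nu(\theta)=\int|\cN_\theta(x)-y|^2\dd\nu(x,y)
 \qquad\text{and}\qquad
 \Var(\nu)=\min_{c\in\R^\delta}\int|c-y|^2\dd\nu(x,y).
\]

Under $\P_\nu$, the samples $(X_n^m,Y_n^m)$, $m,n\in\N$, are independent with law $\nu$, and they are independent of the initial value $\Theta_0$. We write $(X,Y)$ for one such sample. Let $g$ be a measurable function with $g(\theta,x,y)=\nabla_\theta|\cN_\theta(x)-y|^2$ whenever $A$ is $C^1$ near all pre-activations at $(\theta,x)$. Thus any convention may be used at kinks of $A$. Given batch sizes $M_n\in\N$ and learning rates $\gamma_n\ge0$, put
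\begin{equation}\label{eq:G}
 G_n=\frac1{M_n}\sum_{m=1}^{M_n}g(\Theta_{n-1},X_n^m,Y_n^m).
\end{equation}
\emph{Standard SGD} is the recursion $\Theta_n=\Theta_{n-1}-\gamma_nG_n$. \emph{Adam}, with parameters $\epsilon_0>0$ and $0\le\alpha_1<\sqrt{\alpha_2}<1$, is the componentwise recursion
\[
 \Theta_n=\Theta_{n-1}-\gamma_n\frac{\mathbf m_n^{(1)}}{\epsilon_0+(\mathbf m_n^{(2)})^{1/2}},
 \qquad
 \mathbf m_n^{(i)}=\frac{1-\alpha_i}{1-\alpha_i^n}\sum_{k=1}^n\alpha_i^{n-k}(G_k)^i .
\]
The law of $\Theta_0$ and all hyperparameters are kept fixed when $\nu$ varies.

\subsection{Non-convergence with strictly positive probability}

\begin{theorem}\label{intro:pos}
Let $\ell$ be an architecture, let the law of $\Theta_0$ have full support, and let $(\gamma_n)$ be non-increasing with $\sum_n\gamma_n^2<\infty$. Let $(\Theta_n)$ be standard SGD with arbitrary batch sizes, or Adam with $\sum_n\gamma_nM_n^{-1/2}<\infty$.
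\begin{enumerate}[(i)]
\item Let $A\in C^\infty(\R,\R)$ be non-constant with a finite limit at $-\infty$, and let $\eta>0$. Then there is an open and dense set $\cU\subseteq\cP$ such that all $\nu\in\cU$ satisfy
\begin{equation}\label{eq:pos1}
 \P_\nu\Bigl(\inf_{n\in\N_0}\fL_\nu(\Theta_n)>\max\bigl\{\inf_\theta\fL_\nu(\theta),\ \Var(\nu)-\eta\bigr\}\Bigr)>0 .
\end{equation}
\item Let $A$ be affine with non-zero slope on some open interval, but not affine on $\R$. Let $\delta=1$ and $\ell_1\ge2$. Suppose that $\nu\in\cP$ has connected support, that $X$ is not concentrated on an affine hyperplane, and that $\E[Y|X]$ is not almost surely an affine function of $X$. Then
\begin{equation}\label{eq:pos2}
 \P_\nu\Bigl(\inf_{n\in\N_0}\fL_\nu(\Theta_n)>\inf_\theta\fL_\nu(\theta)\Bigr)>0 .
\end{equation}
\end{enumerate}
\end{theorem}

Item (ii) applies to leaky ReLU, ELU, and SELU. Item (i) applies to
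\begin{equation}\label{eq:list}
 \text{tanh, logistic, arctan, softplus, GELU, SiLU, Mish.}
\end{equation}
Inequality \eqref{eq:pos2} is the conclusion of \cite[Theorem 1.2]{DJR}. It rules out convergence in probability to the optimal risk. Inequality \eqref{eq:pos1} says in addition that, with positive probability, the network never beats a constant predictor by more than $\eta$, however large the architecture is. The learning rates are not assumed to be small, and the iterates are not assumed to be bounded.

The density of $\cU$ does not depend on large labels: $\cU$ is also dense among the laws with labels in any given box. Being open, $\cU$ contains laws with smooth densities. If $\nu\in\cU$, then almost surely $\cU$ also contains the empirical measures of all sufficiently large samples from $\nu$. So \eqref{eq:pos1} also holds for the empirical risk, when the mini-batches are drawn with replacement from such a sample.

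The idea behind item (i) is the following. A saturated first layer is not frozen, but it can be held in place. We give a small amount of mass to a tight cluster of points that is fitted exactly by a network whose first layer is saturated on all remaining data. The cluster exerts a restoring force, and this force dominates the weak gradient coming from the remaining data.

\subsection{Non-convergence for large ANNs with high probability}

\begin{theorem}\label{intro:high}
Let $A$ be one of the activations in \eqref{eq:list}, and let $(\varepsilon_k)_{k\in\N}\subseteq(0,1)$. Let $\ell^k$, $k\in\N$, be architectures whose hidden widths exceed $d+\delta$ and which satisfy $\fd(\ell^k)\to\infty$. Denote their risks by $\fL^k_\nu$, and let $\Theta_0^k$ have an arbitrary law on $\R^{\fd(\ell^k)}$. Then there are numbers $c_k>0$ with the following property. For each $k$, let $(\Theta_n^k)_n$ be
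\begin{itemize}
\item Adam with $\sup_nn\gamma_n<\infty$ and $M_n\ge n^\varkappa$ for some $\varkappa>0$, or
\item standard SGD with $\sup_nn\gamma_n\le c_k$ and arbitrary batch sizes,
\end{itemize}
where all hyperparameters may depend on $k$. Then all $\nu$ in a dense $G_\delta$ subset of $\cP$ satisfy
\begin{equation}\label{eq:high}
 \P_\nu\Bigl(\liminf_{n\to\infty}\fL^k_\nu(\Theta^k_n)>\inf_\theta\fL^k_\nu(\theta)\Bigr)\ge1-\varepsilon_k
 \qquad\text{for infinitely many }k .
\end{equation}
\end{theorem}

In contrast to \cite[Theorem 1.3]{DJR}, depth and width are unrelated here. The sequence $(\varepsilon_k)$ may decay arbitrarily fast. Consequently, the conclusion cannot be avoided by a better data-independent initialization, or by a prescribed number of restarts for each architecture.

The proof uses an adversary. We wait until the successful runs have found the best valley of the risk. We then change the data on a set of such small mass that these runs are unlikely to have noticed. The change creates a better valley elsewhere and keeps the old one. After many rounds, the runs that were successful in different rounds are trapped in disjoint valleys. Hence the probability of success was small in some round.

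We state the limits of these results. Unlike \cite{DJR}, we need independent samples, decaying learning rates, and growing batches for adaptive methods. Our theorems therefore do not replace those of \cite{DJR} for activations with a constant piece. Some restriction of the optimizers is unavoidable, as Subsection~\ref{sub:frame} shows. For smooth activations, genericity is meant in the topological sense, and we give no criterion that decides whether a given law is exceptional. Finally, \eqref{eq:high} holds along a subsequence and gives no lower bound for the size of the gap.

\subsection{Literature review}

The closest work is \cite{DJR}. It builds on the analysis of inactive layers in \cite{CJR,Lu}. Inactive neurons also yield non-convergence with high probability for wide ReLU networks. This was shown in \cite{JR} for the true risk of shallow networks and in \cite{DHJ} for the empirical risk of deep networks. All of these arguments use a constant piece of the activation.

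Other obstructions come from the optimizer. The iterates fail to converge for non-vanishing learning rates \cite{DGJ}. With a fixed batch size, Adam is attracted by the zeros of a vector field other than the gradient \cite{DJ}. Our hypotheses exclude both effects. On the other hand, gradient flows for smooth activations can escape to infinity \cite{KGDJ}, so the proof of Theorem~\ref{intro:high} has to allow unbounded iterates.

For activations with an affine piece, the best affine predictor gives rise to non-global local minima \cite{YSJ,HWT,Chr,CK}. Proposition~\ref{prop:affine} is this known construction, together with the universal approximation argument of Christof and Kowalczyk \cite{CK}. What is added in Theorem~\ref{intro:pos}(ii) is the conclusion about the stochastic dynamics.

For smooth activations, bad local minima or valleys have been constructed for particular data; see \cite{AHW,SCP,VBB}. Combining saturation with data on separated scales goes back to the single-neuron examples of \cite{AHW}. Ding, Li, and Sun \cite{DLS} treat deep networks and generic inputs for a null set of labels. They obtain a set of labels of positive measure for shallow logistic networks with one input. We are not aware of an earlier result that covers all architectures and an open and dense set of data distributions, even for the mere existence of non-global local minima.

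SGD near a manifold of minima is studied in \cite{FGJ,DK}, and Section~\ref{sec:abstract} uses standard techniques from this area. The map $\Psi$ used there is a first-order version of the limit map of Katzenberger \cite{Kat}. Lower bounds for gradient methods based on data that are hard to distinguish appear in \cite{Sha,AS}. They bound the number of steps needed, whereas Theorem~\ref{intro:high} concerns infinitely long training. The use of o-minimality to bound the Vapnik--Chervonenkis dimension of ANNs is due to \cite{MS}.

\subsection{Structure of this article}

Section~\ref{sec:abstract} shows that a general class of SGD methods is captured by nondegenerate minima and is unlikely to cross a risk barrier at late times. Section~\ref{sec:land} concerns realization functions only. It provides the minima and the functions from which the valleys are built. Section~\ref{sec:concrete} combines the two parts and proves the theorems.

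\section{Abstract trapping results for SGD methods}\label{sec:abstract}

The two results of this section are Propositions~\ref{prop:capture} and~\ref{prop:barrier}. Both are derived from the expansion in Lemma~\ref{lem:exp}.

\subsection{Mathematical framework}\label{sub:frame}

\begin{setting}\label{set}
Use the notation of Subsection~\ref{sub:ann}, and let $\Gamma\ge1$ and $\alpha\in(0,1)$. For $1\le k\le n$, let $w_{n,k}\in[0,\Gamma\alpha^{n-k}]$ satisfy $\sum_{k=1}^nw_{n,k}=1$. Let $D_n$ be a symmetric matrix that is a continuous function of $(G_1,\dots,G_n)$ and satisfies
\begin{equation}\label{eq:D}
 \Gamma^{-1}\Bigl(1+\sum_{k=1}^n\alpha^{n-k}|G_k|\Bigr)^{-1}I\preceq D_n\preceq\Gamma I .
\end{equation}
With $G_n$ as in \eqref{eq:G}, assume that
\[
 \Theta_n=\Theta_{n-1}-\gamma_nD_nu_n,\qquad u_n=\sum_{k=1}^nw_{n,k}G_k .
\]
The method is \emph{non-adaptive} if $D_n\equiv I$ for all $n$, and \emph{adaptive} otherwise. Let $\cF_n$ be generated by $\Theta_0$ and the first $n$ batches, and put $\bar\gamma_n=\sup_{k\ge n}\gamma_k$. For $p\ge0$, condition $(S_p)$ means that
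\[
 \sum_nn^{4p}\bar\gamma_n^2<\infty
 \qquad\text{and, for adaptive methods,}\qquad
 \sum_nn^{2p}\bar\gamma_nM_n^{-1/2}<\infty .
\]
\end{setting}

Standard, momentum, and Nesterov SGD with a fixed momentum parameter are non-adaptive; the normalization of the weights is absorbed in $\gamma_n$. Adam fits into the setting with $\alpha=\sqrt{\alpha_2}$, because $(\mathbf m_n^{(2)})^{1/2}\le\sum_k\alpha^{n-k}|G_k|$ in each component. The same reasoning covers RMSprop, Adamax, Nadam, and SGD with gradient clipping. For Adam, the Cauchy--Schwarz inequality and $\alpha_1^2<\alpha_2$ give $|\mathbf m_n^{(1)}|\le C(\mathbf m_n^{(2)})^{1/2}$ in each component. Hence, for Adam,
\begin{equation}\label{eq:adam}
 |\Theta_n-\Theta_{n-1}|\le C\gamma_n .
\end{equation}

The class of optimizers in \cite{DJR} is larger. It only constrains coordinates whose gradients have vanished so far. For this class, Theorems~\ref{intro:pos}(i) and~\ref{intro:high} are false. To see this, take $A=\tanh$, $\delta=M_1=1$, $a>0$, and a standard normal $\Theta_0$. Each component of $g(\cdot,x,y)$ is real analytic and not identically zero, so almost surely no component of $G_1$ vanishes. The optimizer may then run through a dense sequence in $\R^{\fd(\ell)}$. This gives $\liminf_n\fL_\nu(\Theta_n)=\inf\fL_\nu$ for every $\nu$.

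\subsection{A chain rule along the training process}

For given $p$ and $N\in\N_0$, put
\[
 \sigma_N=\sum_{n>N}\sum_{k=1}^n\alpha^{n-k}\bar\gamma_n\bigl(n^{4p}\bar\gamma_k+n^{2p}M_k^{-1/2}\bigr),
\]
where the term with $M_k$ is omitted for non-adaptive methods. For $k\le n$ we have $\bar\gamma_n\le\bar\gamma_k$ and $n\le k(1+n-k)$. Thus $(S_p)$ implies $\sigma_0<\infty$, and therefore $\sigma_N\to0$. Note also that $\sum_{n>N}n^{4p}\bar\gamma_n^2\le\sigma_N$.

\begin{lemma}\label{lem:exp}
Assume Setting~\ref{set} and $(S_p)$. Let $N\in\N_0$, $\Lambda\ge1$, and $\Lambda_n=\Lambda n^p$. Let $\B_0\subseteq\B_1\subseteq\cdots$ be closed balls. For each $n\ge1$, let $\fL=\fL_\nu$ and $\varphi$ be $C^2$ near $\B_n$, with first and second derivatives bounded by $\Lambda_n$ on $\B_n$. Put
\[
 \tau=\inf\{n\ge0:\Theta_n\notin\B_n\},\qquad
 \xi_n=(G_n-\nabla\fL(\Theta_{n-1}))\one_{\{n\le\tau\}} .
\]
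Let $\Q$ be a probability measure with $\|\xi_n\|_{L^2(\Q)}\le\Lambda_nM_n^{-1/2}$ for all $n\ge1$ and $\E_\Q[\xi_n|\cF_{n-1}]=0$ for all $n>N$. Then there is a random variable $Z\ge0$ with
\[
 \E_\Q Z\le C(\sigma_N+\sqrt{\sigma_N}),\qquad C=C(\Gamma,\alpha,\Lambda,p),
\]
such that the following statements hold.
\begin{enumerate}[(a)]
\item $\Lambda_n|\Theta_n-\Theta_{n-1}|\le Z$ for all integers $n$ with $N<n\le\tau$.
\item For $N\le n\le n'<\tau$,
\[
 \Bigl|\varphi(\Theta_{n'})-\varphi(\Theta_n)+\sum_{k=n+1}^{n'}\gamma_k\bigl\langle\nabla\varphi(\Theta_{k-1}),D_k\nabla\fL(\Theta_{k-1})\bigr\rangle\Bigr|\le Z .
\]
\item For adaptive methods, $\sum_{N<n\le\tau}\gamma_n\bigl(|u_n-\nabla\fL(\Theta_{n-1})|+\sum_{k\le n}\alpha^{n-k}|\xi_k|\bigr)\le Z$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
All moments refer to $\Q$. Put $\Delta_n=|\Theta_n-\Theta_{n-1}|\one_{\{n\le\tau\}}$. On $\{n\le\tau\}$ we have $|u_n|\le\Lambda_n+\sum_kw_{n,k}|\xi_k|$. Hence $\|\Delta_n\|_2\le2\Gamma\gamma_n\Lambda_n$. So $Z_0=\sum_{n>N}\Lambda_n^2\Delta_n^2$ satisfies $\E Z_0\le C\sigma_N$, and (a) holds with $\sqrt{Z_0}$.

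Put $\Delta_{n,k}=\sum_{i=k}^{n-1}\Delta_i$. Exchanging the order of summation gives
\[
 \sum_{k\le n}w_{n,k}\|\Delta_{n,k}\|_2\le C\Lambda_n\sum_{i\le n}\alpha^{n-i}\bar\gamma_i .
\]
By the Cauchy--Schwarz inequality, the random variable
\[
 Z_1=\sum_{n>N}\gamma_n\Lambda_n\sum_{k\le n}w_{n,k}\Delta_{n,k}(\Lambda_n+|\xi_k|)
\]
therefore satisfies $\E Z_1\le C\sigma_N$. On $\{n\le\tau\}$, the bound on $\nabla^2\fL$ yields
\begin{equation}\label{eq:u}
 \Bigl|u_n-\nabla\fL(\Theta_{n-1})-\sum_{k\le n}w_{n,k}\xi_k\Bigr|\le\Lambda_n\sum_{k\le n}w_{n,k}\Delta_{n,k}.
\end{equation}
For $N<n<\tau$, Taylor's formula on $\B_n$ and \eqref{eq:u} give
\begin{multline}\label{eq:taylor}
 \varphi(\Theta_n)-\varphi(\Theta_{n-1})+\gamma_n\langle\nabla\varphi(\Theta_{n-1}),D_n\nabla\fL(\Theta_{n-1})\rangle\\
 =-\gamma_n\sum_{k\le n}w_{n,k}\langle\nabla\varphi(\Theta_{n-1}),D_n\xi_k\rangle+r_n,
\end{multline}
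where $\sum_{N<n<\tau}|r_n|\le Z_0+\Gamma Z_1$.

For adaptive methods we have $\E\sum_{n>N}\gamma_n\Lambda_n\sum_{k\le n}\alpha^{n-k}|\xi_k|\le C\sigma_N$. Together with \eqref{eq:u} and \eqref{eq:taylor}, this proves (b) and (c).

For non-adaptive methods, replace $\nabla\varphi(\Theta_{n-1})$ by $\nabla\varphi(\Theta_{k-1})$ on the right of \eqref{eq:taylor}. The total error is at most $Z_1$. Put $\chi_k=\langle\nabla\varphi(\Theta_{k-1}),\xi_k\rangle$, read as zero for $k>\tau$. For a fixed lag $j\ge0$, consider the terms
\[
 \gamma_nw_{n,n-j}\chi_{n-j},\qquad n>\max\{N,j\}.
\]
Their $L^2$ norms are at most $C\alpha^j\bar\gamma_nn^{2p}$. Those with $n>N+j$ are martingale differences, and there are at most $j$ others. By Doob's inequality, the supremum of the absolute partial sums has expectation at most $C(1+j)\alpha^j\sqrt{\sigma_N}$. Summing over $j$ proves (b).
\end{proof}

When we apply the lemma to finitely many functions $\varphi$, we let $Z$ denote the sum of the corresponding random variables.

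\subsection{Capture by nondegenerate minima}

Minima of the risk need not be isolated. We therefore ask for nondegeneracy only after the redundant parameters have been removed.

\begin{definition}\label{def:nd}
We call $\theta^*$ a \emph{nondegenerate minimum} for $\nu^*\in\cP$ if there are an open set $V\ni\theta^*$, a $C^\infty$ submersion $\pi\colon V\to\R^r$, and a $C^\infty$ map $H\colon\pi(V)\times\cX\to\R^\delta$ such that
\begin{enumerate}[(a)]
\item for all $\theta\in V$ and $x\in\cX$, the activation is $C^\infty$ near all pre-activations, and $\cN_\theta(x)=H(\pi(\theta),x)$;
\item with $F_\nu(q)=\int|H(q,x)-y|^2\dd\nu$, the function $F_{\nu^*}$ has vanishing gradient and positive definite Hessian at $\pi(\theta^*)$.
\end{enumerate}
\end{definition}

Here and below, graphs of functions are taken over $\cX$.

\begin{prop}\label{prop:capture}
Assume Setting~\ref{set} and $(S_0)$. Let $\theta^*$ be a nondegenerate minimum for $\nu^*$ that lies in the support of the law of $\Theta_0$, and let $V$ be a neighborhood of $\theta^*$. Assume that $\supp\nu^*$ meets the graph of $\cN_{\theta^*}$. Then all $\nu$ in a neighborhood of $\nu^*$ satisfy
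\[
 \P_\nu(\Theta_n\in V\text{ for all }n\ge0)>0 .
\]
The assumption on $\supp\nu^*$ can be dropped if $\sigma_0$ is below a positive threshold that depends only on $A,\ell,\cX,\theta^*,\nu^*,V,\Gamma,\alpha$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
\emph{Step 1: local geometry.} We may assume that $V$ is as in Definition~\ref{def:nd}. Choose a closed ball $P\subseteq\pi(V)$ around $\pi(\theta^*)$ on which $\nabla^2F_{\nu^*}$ is positive definite. Choose closed balls $\B\subseteq\B'\subseteq V$ around $\theta^*$, of radii $\varrho$ and $2\varrho$, with $\pi(\B')\subseteq P$.

The map $\nu\mapsto F_\nu\in C^2(P)$ is continuous. For $\nu$ near $\nu^*$, the function $F_\nu$ is therefore uniformly strongly convex on $P$. It has an interior minimizer $q_\nu$, and $q_\nu\to\pi(\theta^*)$ as $\nu\to\nu^*$. Write $\fL=\fL_\nu$ and $\fe=(\fL-F_\nu(q_\nu))^{1/2}$. Since $\nabla\fL=(\pi')^\top(\nabla F_\nu\circ\pi)$ and $\pi'$ is surjective, we have
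\begin{equation}\label{eq:PL}
 c\,\fe\le|\nabla\fL|\le C\fe,\qquad c\,\fe\le|\pi-q_\nu|\le C\fe\qquad\text{on }\B'.
\end{equation}
In this proof, the constants $c,C>0$ do not depend on $\nu$, on $(\gamma_n)$ and $(M_n)$, or on the numbers $\zeta$ and $N$ below. By \eqref{eq:PL}, $\fe$ is $C$-Lipschitz on $\B'$. Define
\[
 \Psi(\theta)=\theta-\Pi(\theta)(\pi(\theta)-q_\nu),\qquad \Pi=(\pi')^\top\bigl(\pi'(\pi')^\top\bigr)^{-1}.
\]
Because $\Pi\pi'\nabla\fL=\nabla\fL$, only the derivative of $\Pi$ contributes to $\Psi'\nabla\fL$. Hence
\begin{equation}\label{eq:Psi}
 |\Psi(\theta)-\theta|\le C\fe(\theta),\qquad|\Psi'(\theta)\nabla\fL(\theta)|\le C|\nabla\fL(\theta)|^2\qquad(\theta\in\B').
\end{equation}

We will apply Lemma~\ref{lem:exp} with $p=0$ and $\B_n=\B$ to $\fL$ and to the components of $\Psi$. On $\B$, the sample gradients are unbiased and bounded by $C(1+|y|)$. So a single $\Lambda$ bounds the required derivatives and gives $\E[|\xi_n|^2|\cF_{n-1}]\le\Lambda^2/M_n$, for all $\nu$ near $\nu^*$. Let $\zeta\in(0,\min\{1,\varrho\})$ be small. Choose $N$ with $\sigma_N$ so small that $\gamma_n\le\zeta$ for $n>N$ and that the bound for the expectation of $Z$ is at most $\zeta/2$.

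\emph{Step 2: the first $N$ steps.} We have $\nabla\fL_{\nu^*}(\theta^*)=0$. We can therefore choose $\zeta'\in(0,\zeta)$ and shrink the neighborhood of $\nu^*$ so that
\[
 \fe(\theta)\le\zeta\quad\text{and}\quad|\nabla\fL(\theta)|\le\tfrac12M_k^{-1/2}\qquad(|\theta-\theta^*|<\zeta',\ 1\le k\le N).
\]
Let $E\in\cF_N$ be the event that $|\Theta_k-\theta^*|<\zeta'$ for $0\le k\le N$ and $|G_k|<\frac12M_k^{-1/2}$ for $1\le k\le N$.

Pick $z^*\in\supp\nu^*$ on the graph of $\cN_{\theta^*}$. If $\Theta_0=\theta^*$ and all samples equal $z^*$, then all $G_k$ vanish and the process does not move. By continuity, $E$ occurs whenever $\Theta_0$ is close enough to $\theta^*$ and the first $N$ batches lie in a suitable open set $O\ni z^*$. For $\nu$ near $\nu^*$ we have $\nu(O)>0$, and hence $\P_\nu(E)>0$. If $\sigma_0$ is small enough, we take $N=0$, and then $z^*$ is not needed.

The measure $\Q=\P_\nu(\,\cdot\,|E)$ satisfies the hypotheses of Lemma~\ref{lem:exp}. For $n\le N$, the moment bound holds by the definition of $E$. Thus $E\cap\{Z\le\zeta\}$ has positive probability. We claim that on this event
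\begin{equation}\label{eq:conf}
 |\Theta_n-\theta^*|\le C\sqrt\zeta\qquad(N\le n<\tau).
\end{equation}
If $\tau$ were finite, \eqref{eq:conf} and item (a) of the lemma would give $|\Theta_\tau-\theta^*|\le C\sqrt\zeta+\zeta<\varrho$ for small $\zeta$. This is impossible, so it only remains to prove \eqref{eq:conf}.

\emph{Step 3: non-adaptive methods.} Item (b) for $\fL$ gives
\[
 \fe(\Theta_n)^2+\sum_{k=N+1}^n\gamma_k|\nabla\fL(\Theta_{k-1})|^2\le\fe(\Theta_N)^2+\zeta\le2\zeta .
\]
Item (b) for $\Psi$ and the second bound in \eqref{eq:Psi} then give $|\Psi(\Theta_n)-\Psi(\Theta_N)|\le C\zeta$. The first bound in \eqref{eq:Psi} now yields \eqref{eq:conf}.

\emph{Step 4: adaptive methods.} Let $N<n<\tau$, and put
\[
 \theta=\Theta_{n-1},\qquad\theta'=\theta-\gamma_nD_n\nabla\fL(\theta),\qquad\Xi_n=\sum_{k\le n}\alpha^{n-k}|\xi_k| .
\]
By \eqref{eq:D}, $D_n\succeq c(1+\Xi_n)^{-1}I$ and $|D_nv|^2\le\Gamma\langle v,D_nv\rangle$. For small $\zeta$ we thus have $\theta'\in\B'$, and Taylor's formula and \eqref{eq:PL} give
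\[
 \fe(\theta')^2\le\fe(\theta)^2-\frac{\gamma_n}2\langle\nabla\fL(\theta),D_n\nabla\fL(\theta)\rangle\le\Bigl(1-\frac{c\gamma_n}{1+\Xi_n}\Bigr)\fe(\theta)^2 .
\]
Take square roots, and use $(1+\Xi_n)^{-1}\ge1-\Xi_n$ and the Lipschitz continuity of $\fe$. We obtain
\[
 \fe(\Theta_n)\le(1-c\gamma_n)\fe(\Theta_{n-1})+C\gamma_n\bigl(\Xi_n+|u_n-\nabla\fL(\Theta_{n-1})|\bigr).
\]
Summation and item (c) give $\sum_{N<n<\tau}\gamma_n\fe(\Theta_{n-1})\le C\zeta$. By \eqref{eq:PL} and item (c) again, $\sum_{N<n<\tau}|\Theta_n-\Theta_{n-1}|\le C\zeta$. This implies \eqref{eq:conf}.
\end{proof}

\subsection{Risk barriers for unbounded trajectories}

\begin{setting}\label{set2}
Assume Setting~\ref{set}, and let $A\in C^2(\R,\R)$ have bounded first and second derivatives. Let $0<\beta\le1/(14L)$, and assume that $\gamma_n\le\Gamma n^{\beta-1}$. For adaptive methods, assume also that $M_n\ge n^{14L\beta}/\Gamma$. A trajectory is called \emph{tame} if $\sup_n(n+1)^{-\beta}|\Theta_n|<\infty$.
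\end{setting}

In this setting, $(S_p)$ holds with $p=3L\beta$, because $(12L+2)\beta<1$ and $6L+1<7L$. By \eqref{eq:adam}, every trajectory of Adam is tame. The same is true for clipped SGD.

\begin{prop}\label{prop:barrier}
Assume Setting~\ref{set2}, and let $R\ge1$ and $\zeta,\varepsilon\in(0,1)$. Then there is $N\in\N_0$ such that, for every $\nu$ with $\int|y|^2\dd\nu\le R$, the following holds with $\P_\nu$-probability at least $1-\varepsilon$. Whenever $n\ge N$ satisfies
\begin{equation}\label{eq:start}
 \fL_\nu(\Theta_n)\le R\qquad\text{and}\qquad|\Theta_k|\le R(k+1)^\beta\quad(0\le k\le n),
\end{equation}
the trajectory is tame, and $\fL_\nu\le\fL_\nu(\Theta_n)+\zeta$ on the polygonal path through $\Theta_n,\Theta_{n+1},\dots$

One can take any $N$ for which $\sigma_N$ is below a positive threshold that depends only on $A,\ell,\cX,\Gamma,\alpha,\beta,R,\zeta,\varepsilon$.
\end{prop}

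\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Put $t=1+|\theta|$. Induction over the layers gives, on $\cX$,
\[
 |z^v_\theta|\le Ct^v,\qquad|\nabla_\theta z^v_\theta|\le Ct^{v-1},\qquad|\nabla^2_\theta z^v_\theta|\le Ct^{2v-2}.
\]
So the first two $\theta$-derivatives of $|\cN_\theta(x)-y|^2$ are bounded by $C(1+|y|)t^{3L}$.

Let $R'=R+2+\Gamma\sqrt{(R+1)/\beta}$, and let $\B_n$ be the closed ball of radius $R'(n+1)^\beta$ around the origin. Lemma~\ref{lem:exp} applies to $\fL=\fL_\nu$ and to the coordinate functions, with $\Q=\P_\nu$, $p=3L\beta$, and a constant $\Lambda$ independent of $\nu$. If $\sigma_N$ is small enough, then $Z\le\zeta/2$ with probability at least $1-\varepsilon$.

Suppose that $Z\le\zeta/2$ and that $n\ge N$ satisfies \eqref{eq:start}. Then $n<\tau$. For $n\le n'<\tau$, item (b) for $\fL$ gives
\begin{equation}\label{eq:energy}
 \fL(\Theta_{n'})+\Gamma^{-1}\sum_{k=n+1}^{n'}\gamma_k|D_k\nabla\fL(\Theta_{k-1})|^2\le\fL(\Theta_n)+\zeta/2\le R+1 .
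\end{equation}
We have $\sum_{k\le n'}\gamma_k\le\Gamma(n')^\beta/\beta$. Item (b) for the coordinates, \eqref{eq:energy}, and the Cauchy--Schwarz inequality therefore give
\[
 |\Theta_{n'}|\le|\Theta_n|+1+\Gamma\sqrt{(R+1)(n')^\beta/\beta}\le(R'-1)(n'+1)^\beta .
\]
By item (a), the next step has length at most one, so $n'+1<\tau$. Hence $\tau=\infty$, and the trajectory is tame. By item (a) again, $\fL\le\fL(\Theta_{n'})+\zeta/2$ on the segment from $\Theta_{n'}$ to $\Theta_{n'+1}$. Together with \eqref{eq:energy}, this proves the assertion.
\end{proof}

\section{Suboptimal regions of the risk without inactive neurons}\label{sec:land}

The main results of this section are Propositions~\ref{prop:pin} and~\ref{prop:peaks}. A \emph{shallow network with $m$ neurons} is a function
\[
 x\mapsto c_0+\sum_{i=1}^mc_iA(\langle w_i,x\rangle+t_i),\qquad c_i\in\R^\delta,\ w_i\in\R^d,\ t_i\in\R .
\]
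We use the universal approximation theorem \cite[Theorem 3.1]{Pin}: if $A$ is continuous and not a polynomial, then the functions $A(\langle w,\cdot\rangle+t)$ span a dense subspace of $C(\cX,\R)$. We write $\mathbf e_1,\dots,\mathbf e_\delta$ for the standard basis of $\R^\delta$.

\subsection{Emulation of shallow ANNs}

Let $\cC(\ell)$ be the closure of $\{\cN_\theta|_\cX:\theta\in\R^{\fd(\ell)}\}$ in $C(\cX,\R^\delta)$. The next lemma is standard; its second part uses the register construction of \cite{KL}.

\begin{lemma}\label{lem:emu}
Let $A\in C^1(\R,\R)$ be non-constant.
\begin{enumerate}[(i)]
\item $\cC(\ell)$ contains all functions $x\mapsto c+tx_1\mathbf e_1$ with $c\in\R^\delta$ and $t\in\R$.
\item $\cC(\ell)$ contains all shallow networks with $m$ neurons if all hidden widths are at least $\delta$ and $\ell_1\ge m$. The same holds if all hidden widths are at least $d+\delta$ and $\sum_{v=1}^{L-1}(\ell_v-d-\delta)\ge m$.
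\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:emu}]
Choose $t_0$ with $A'(t_0)\ne0$. As $\epsilon\to0$, the expression $(A(t_0+\epsilon t)-A(t_0))/(\epsilon A'(t_0))$ tends to $t$ locally uniformly. The affine maps in it can be absorbed into the adjacent layers. So $\cC(\ell)$ contains every network of architecture $\ell$ in which some neurons use the identity in place of $A$. This gives (i).

For the first case of (ii), compute the $m$ neurons in the first layer and pass the output through $\delta$ identity neurons in each later layer. For the second case, let $d$ identity neurons in each layer store $x$, and let $\delta$ identity neurons store the sum of the terms computed in earlier layers. The remaining neurons compute new terms.
\end{proof}

\subsection{Nondegenerate minima for smooth saturating activations}

\begin{prop}\label{prop:pin}
Let $A\in C^\infty(\R,\R)$ have a finite limit at $-\infty$, and let $\cY\subseteq\R^\delta$ be a compact box. Let $\nu\in\cP$ have finite support in the interior of $\cX\times\cY$. Let $\epsilon\in(0,\frac12)$ and $c<(1-2\epsilon)\Var(\nu)$. Then there are a finitely supported probability measure $\mu$ on $\cX\times\cY$ and a nondegenerate minimum $\theta^*$ for $\nu^*=(1-2\epsilon)\nu+2\epsilon\mu$ such that $\fL_{\nu^*}(\theta^*)>c$ and $\supp\nu^*$ meets the graph of $\cN_{\theta^*}$.
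\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:pin}]
\emph{Step 1: saturation.} Choose $x_0\in(a,b)^d$ such that all coordinates of $x-x_0$ are negative for all $(x,y)\in\supp\nu$. Let $O$ be the open set of parameters for which all entries of $W_1$ are positive. Let $\bar\cN(\vartheta)$ be the output obtained when all first-layer neurons take the value $A(-\infty)$. For $(x,y)\in\supp\nu$ we have
\begin{equation}\label{eq:sat}
 \cN_\vartheta(\lambda(x-x_0))\to\bar\cN(\vartheta)\qquad\text{as }\lambda\to\infty,
\end{equation}
locally uniformly in $\vartheta\in O$.

\emph{Step 2: finitely many values determine the network locally.} For $\vartheta\in O$, consider the span of the gradients $\nabla_\vartheta\langle\cN_\vartheta(z),\mathbf e_j\rangle$ with $z\in\R^d$ and $j\le\delta$. Let $r\ge1$ be the largest dimension of this span over $O$. Choose $\vartheta_0\in O$ and pairs $(z_i,j_i)$, $i\le r$, such that
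\[
 \pi(\vartheta)=\bigl(\langle\cN_\vartheta(z_i),\mathbf e_{j_i}\rangle\bigr)_{i\le r}
\]
has rank $r$ at $\vartheta_0$.

Multiplying the last layer by $t\neq0$ and then adding a vector $y'$ to its bias is an affine bijection of $O$. It replaces $\cN_\vartheta$ by $t\cN_\vartheta+y'$, and it preserves the rank of $\pi$. The mean $\bar y=\int y\dd\nu$ lies in the interior of $\cY$. Taking $t$ small, we may therefore assume that $\bar\cN(\vartheta_0)=\bar y$ and that all $\cN_{\vartheta_0}(z_i)$ lie in the interior of $\cY$.

Complete $\pi$ to a diffeomorphism from a neighborhood $V\subseteq O$ of $\vartheta_0$ onto a product $P\times P'$ of open balls. Choose $V$ so small that $\cN_\vartheta(z_i)\in\cY$ for all $\vartheta\in V$. The fibers of $\pi|_V$ are connected, and there is a smooth $\iota\colon P\to V$ with $\pi\circ\iota=\mathrm{id}$. By the maximality of $r$, every gradient $\nabla_\vartheta\langle\cN_\vartheta(z),\mathbf e_j\rangle$ with $\vartheta\in V$ lies in the row space of $\pi'(\vartheta)$. So $\cN_\vartheta(z)$ is constant on each fiber. With $H(q,z)=\cN_{\iota(q)}(z)$, this means that
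\[
 \cN_\vartheta(z)=H(\pi(\vartheta),z)\qquad(\vartheta\in V,\ z\in\R^d).
\]
Moreover, $\langle H(q,z_i),\mathbf e_{j_i}\rangle=q_i$, and hence
\begin{equation}\label{eq:quad}
 \Upsilon(q,q'):=\frac1r\sum_{i=1}^r|H(q,z_i)-H(q',z_i)|^2\ge\frac{|q-q'|^2}r .
\end{equation}

\emph{Step 3: the cluster.} Let $q_0=\pi(\vartheta_0)$, and let $P_0\subseteq P$ be a closed ball around $q_0$. Put
\[
 \Phi_\lambda(q)=(1-2\epsilon)\int|H(q,\lambda(x-x_0))-y|^2\dd\nu+\epsilon\Upsilon(q,q_0).
\]
By \eqref{eq:sat}, $\Phi_\lambda$ converges uniformly on $P_0$ to
\[
 (1-2\epsilon)\bigl(\Var(\nu)+|\bar\cN(\iota(q))-\bar y|^2\bigr)+\epsilon\Upsilon(q,q_0).
\]
Since $\cN_{\iota(q_0)}=\cN_{\vartheta_0}$, we have $\bar\cN(\iota(q_0))=\bar y$. By \eqref{eq:quad}, the limit thus has the unique minimizer $q_0$, with value $(1-2\epsilon)\Var(\nu)>c$. Fix $\lambda$ so large that $\Phi_\lambda|_{P_0}$ has an interior minimizer $q^*$, that $\Phi_\lambda(q^*)>c$, and that all points $x_0+z_i/\lambda$ lie in $\cX$.

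Let $\mu$ be the average of the Dirac measures at the $2r$ points
\[
 \bigl(x_0+z_i/\lambda,\,H(q_0,z_i)\bigr),\qquad\bigl(x_0+z_i/\lambda,\,H(q^*,z_i)\bigr),\qquad i\le r .
\]
Let $S$ be the linear bijection of the parameter space that replaces $(W_1,B_1)$ by $(\lambda W_1,B_1-\lambda W_1x_0)$. Then $\cN_{S\vartheta}(x)=H(\pi(\vartheta),\lambda(x-x_0))$ for $\vartheta\in V$. So item (a) of Definition~\ref{def:nd} holds at $\theta^*=S\iota(q^*)$, with the submersion $\pi\circ S^{-1}$ on $SV$. The corresponding reduced risk satisfies
\[
 F_{\nu^*}(q)=\Phi_\lambda(q)+\epsilon\Upsilon(q,q^*)\ge F_{\nu^*}(q^*)+\frac\epsilon r|q-q^*|^2\qquad(q\in P_0).
\]
This gives item (b). Finally, $\fL_{\nu^*}(\theta^*)=\Phi_\lambda(q^*)>c$, and the points of the second kind lie on the graph of $\cN_{\theta^*}$.
\end{proof}

\subsection{Nondegenerate minima for activations with an affine piece}

The following construction is that of \cite{YSJ,CK}. We include it in order to verify nondegeneracy.

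\begin{prop}\label{prop:affine}
Let $A$ be as in Theorem~\ref{intro:pos}(ii). Let all hidden widths be at least $\delta$, and let $\ell_1\ge\delta+1$. Suppose that, under $\nu\in\cP$, the input $X$ is not concentrated on an affine hyperplane and $\E[Y|X]$ is not almost surely affine in $X$. Let $\fa$ be the affine map that minimizes $\E|\fa(X)-Y|^2$. Then there is a nondegenerate minimum $\theta^*$ for $\nu$ with $\cN_{\theta^*}=\fa$ on $\cX$ and $\fL_\nu(\theta^*)>\inf\fL_\nu$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Let $t_0$ lie in an open interval on which $A$ is affine with non-zero slope. If $u$ is a bounded signal and $\epsilon$ is small, then $u$ is an affine function of $A(t_0+\epsilon u)$. So one neuron can transmit $u$ exactly. Define $\theta^*$ by letting $\delta$ neurons of each hidden layer transmit $\fa(x)$. All other neurons get bias $t_0$ and zero incoming and outgoing weights.

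For $\theta$ near $\theta^*$, all pre-activations stay in the interval. Hence $\cN_\theta$ is affine on $\cX$, and its coefficient vector $\pi(\theta)\in\R^{\delta(d+1)}$ is polynomial in $\theta$. If we vary only the parameters of the $\delta$ transmitting neurons of the first layer, then $\pi$ is an affine bijection. So $\pi$ is a submersion near $\theta^*$. The reduced risk is the least squares risk for affine maps. It is quadratic, and its Hessian is positive definite by the assumption on $X$.

The activation is not a polynomial, and $\E[Y-\fa(X)|X]$ is not almost surely zero. By universal approximation, there are $w,t,j$ with
\[
 \E\bigl[\langle Y-\fa(X),\mathbf e_j\rangle A(\langle w,X\rangle+t)\bigr]\ne0 .
\]
For a suitable $s\in\R$, the function $\fa+sA(\langle w,\cdot\rangle+t)\mathbf e_j$ therefore has smaller risk than $\fa$. It is realized on $\cX$ by $\delta+1$ neurons in the first layer and $\delta$ transmitting neurons in each later layer.
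\end{proof}

\subsection{Mutually exclusive families of peaks}

We call $A$ \emph{admissible} if it is $C^2$, is not affine, has bounded first and second derivatives, and is definable in an o-minimal expansion of the real field. An admissible activation is not a polynomial. The activations in \eqref{eq:list} are admissible, because the Pfaffian closure of the real field is o-minimal \cite{Spe} and defines $\exp$, $\arctan$, and the error function. We use two consequences of definability.
\begin{enumerate}[(D1)]
\item The function $A'$ is monotone near $+\infty$ and near $-\infty$ \cite[Chapter 3]{vdD}. Being bounded, it has finite limits there.
\item Every definable family of sets has finite Vapnik--Chervonenkis dimension \cite{Las}. So for each $\ell$ and $T_0$ there is $v\in\N$ such that the sets $\{x:|\cN_\theta(x)|>T_0\}$, $\theta\in\R^{\fd(\ell)}$, shatter no set of $v$ points.
\end{enumerate}

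Let $f\in C(\cX,\R^\delta)$ and $\eta>0$. We say that $\theta$ \emph{$\eta$-shadows} $f$ if every point of the graph of $f$ has distance less than $\eta$ from the graph of $\cN_\theta$. This allows $\cN_\theta$ to have high and thin peaks. By a \emph{cube} we mean a closed cube $Q\subseteq\cX$ with non-empty interior. We put $h_Q(\theta)=\max_Q|\cN_\theta|$, which is continuous in $\theta$.

\begin{prop}\label{prop:peaks}
Let $A$ be admissible, let $f$ be a shallow network with $m$ neurons, and let $\cC(\ell)$ contain all shallow networks with $m+3$ neurons. Let $J\in\N$. Then there are $K\in\N$, numbers $\eta_0,T>0$, and $JK$ pairwise disjoint cubes, divided into families $\cQ_1,\dots,\cQ_J$ of $K$ cubes each, with the following properties.
\begin{enumerate}[(i)]
\item For all $j\le J$ and $\eta>0$, there is a $\theta$ that $\eta$-shadows $f$ and has $h_Q(\theta)>1/\eta$ for all $Q\in\cQ_j$.
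\item If $\theta$ $\eta_0$-shadows $f$, then $h_Q(\theta)\ge T$ holds for at most $K$ of the $JK$ cubes.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Call a finite family of cubes \emph{free} if it has the property stated in (i). Subfamilies of free families are free. A family that is not free remains so when its cubes are shrunk.

\emph{Step 1: single cubes are free.} Since $A$ is not affine, there are $t_0,t_1$ such that
\[
 \psi(t)=A(t+t_0+t_1)-2A(t+t_0)+A(t+t_0-t_1)
\]
satisfies $\psi(0)\ne0$. By (D1) and the mean value theorem, $\psi(t)\to0$ as $|t|\to\infty$. Let $x^Q$ be the center of a cube $Q$, and consider
\[
 f_{c,\lambda}(x)=f(x)+c\,\psi\bigl(\lambda(x_1-x_1^Q)\bigr)\mathbf e_1 .
\]
This function lies in $\cC(\ell)$. For large $c$ we have $|f_{c,\lambda}(x^Q)|>2/\eta$, whatever $\lambda$ is. As $\lambda\to\infty$, it converges to $f$ uniformly outside every slab around $\{x_1=x_1^Q\}$. As $f$ is uniformly continuous, for large $\lambda$ every point of the graph of $f$ is within $\eta/2$ of the graph of $f_{c,\lambda}$. A sufficiently close uniform approximation $\cN_\theta$ of $f_{c,\lambda}$ is as required.

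\emph{Step 2: large families can be made non-free.} Let $T_0=1+\max_\cX|f|$, and let $v\ge2$ be as in (D2). Let $Q_1,\dots,Q_v$ be disjoint cubes. For $I\subseteq\{1,\dots,v\}$, let $C_I$ be the set of all $(x^1,\dots,x^v)\in\prod_iQ_i$ for which no $\theta$ satisfies
\begin{equation}\label{eq:pattern}
 |\cN_\theta(x^i)|>T_0\quad(i\in I),\qquad|\cN_\theta(x^i)|<T_0\quad(i\notin I).
\end{equation}
The sets $C_I$ are closed, and by (D2) they cover $\prod_iQ_i$. So one of them has non-empty interior. It contains a product $\prod_iQ_i'$ of cubes $Q_i'\subseteq Q_i$.

Suppose that $\{Q_1',\dots,Q_v'\}$ were free. Take a corresponding $\theta$ for a sufficiently small $\eta$. Each $Q_i'$ contains a point with $|\cN_\theta|>T_0$. By shadowing, it also contains a point near its center with $|\cN_\theta|<T_0$. Thus \eqref{eq:pattern} holds at some point of $\prod_iQ_i'\subseteq C_I$, which is a contradiction.

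\emph{Step 3: selection.} Start with $Jv^2$ disjoint cubes, and apply Step 2 successively to all subfamilies of size $v$. Afterwards, every free subfamily has fewer than $v$ members. Now remove a free subfamily of the largest possible size from the remaining cubes, and do this $Jv$ times. The sizes are non-increasing and, by Step 1, lie in $\{1,\dots,v-1\}$. So $J$ of the removed families have the same size $K$. Call them $\cQ_1,\dots,\cQ_J$, in the order of removal. They satisfy (i).

By the choice of $\cQ_1$, no $K+1$ cubes of $\bigcup_j\cQ_j$ form a free family. There are only finitely many such subfamilies, so one $\eta_0$ witnesses this for all of them. Then (ii) holds with $T=2/\eta_0$.
\end{proof}

\section{Concrete lower bounds for the probability of non-convergence}\label{sec:concrete}

\subsection{Strictly positive probability for fixed architectures}

\begin{theorem}\label{thm:pos}
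Assume Setting~\ref{set} and $(S_0)$, and let the law of $\Theta_0$ have full support.
\begin{enumerate}[(i)]
\item Let $A\in C^\infty(\R,\R)$ be non-constant with a finite limit at $-\infty$, and let $\eta>0$. Let $\cU$ be the interior of the set of all $\nu\in\cP$ that satisfy \eqref{eq:pos1}. Then $\cU$ is dense in $\cP$. For every compact box $\cY\subseteq\R^\delta$ with non-empty interior, the laws on $\cX\times\cY$ that belong to $\cU$ are dense among all laws on $\cX\times\cY$.
\item Let $A,\ell,\nu,\fa$ be as in Proposition~\ref{prop:affine}. If $\supp\nu$ meets the graph of $\fa$, then \eqref{eq:pos2} holds. Without this condition, \eqref{eq:pos2} holds as soon as $\sigma_0$ is below a positive threshold that depends only on $A,\ell,\cX,\nu,\Gamma,\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i) Compactly supported laws are dense in $\cP$, so it suffices to prove the assertion about $\cY$. Let $U\subseteq\cP$ be an open set that contains a law on $\cX\times\cY$. Then $U$ contains a law $\nu$ with finite support in the interior of $\cX\times\cY$.

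We may assume that the first coordinates of $X$ and $Y$ have non-zero covariance under $\nu$. Indeed, let $\nu'$ be another such law with non-zero covariance. The covariance under $(1-t)\nu+t\nu'$ is then a non-zero polynomial in $t$, so it is non-zero for all small $t>0$.

By Lemma~\ref{lem:emu}(i), there is $\theta'$ with $\fL_\nu(\theta')<\Var(\nu)$. Choose $c<\Var(\nu)$ and shrink the neighborhood $U$ of $\nu$ so that
\[
 \max\{\fL_{\tilde\nu}(\theta'),\ \Var(\tilde\nu)-\eta\}<c\qquad(\tilde\nu\in U).
\]
Choose $\epsilon>0$ so small that $c<(1-2\epsilon)\Var(\nu)$ and that $(1-2\epsilon)\nu+2\epsilon\mu\in U$ for all laws $\mu$ on $\cX\times\cY$. Proposition~\ref{prop:pin} provides $\nu^*\in U$ and $\theta^*$. By joint continuity, $\fL_{\tilde\nu}(\theta)>c$ for all $\tilde\nu$ near $\nu^*$ and all $\theta$ in a fixed neighborhood $V$ of $\theta^*$. Proposition~\ref{prop:capture} now gives \eqref{eq:pos1} for all laws near $\nu^*$. Hence $\nu^*\in\cU\cap U$.

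(ii) Take $\theta^*$ from Proposition~\ref{prop:affine}, and choose a neighborhood $V$ of $\theta^*$ with $\inf_V\fL_\nu>\inf\fL_\nu$. Then apply Proposition~\ref{prop:capture} with $\nu^*=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:pos}]
Both methods satisfy Setting~\ref{set} and $(S_0)$, so item (i) follows from Theorem~\ref{thm:pos}(i). In item (ii), the continuous real-valued function $y-\fa(x)$ has $\nu$-mean zero. It therefore vanishes somewhere on the connected set $\supp\nu$, and Theorem~\ref{thm:pos}(ii) applies.
\end{proof}

\subsection{An adversarial construction of data distributions}

In Setting~\ref{set2}, define the \emph{success probability}
\[
 \fs(\nu)=\P_\nu\Bigl((\Theta_n)\text{ is tame and }\liminf_{n\to\infty}\fL_\nu(\Theta_n)=\inf_\theta\fL_\nu(\theta)\Bigr).
\]

\begin{prop}\label{prop:adv}
Let $A$ be admissible, and let $U\subseteq\cP$ be open and non-empty. Then there is $m\in\N$ with the following property. Let $\cC(\ell)$ contain all shallow networks with $m+3$ neurons. Assume Setting~\ref{set2}, with an arbitrary law of $\Theta_0$, and let $\varepsilon\in(0,1)$. Then $\fs\le\varepsilon$ on a non-empty open subset of $U$.
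\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
We may assume that $U$ is bounded. It contains a finitely supported law with distinct inputs. Interpolate the labels by a continuous function, and approximate this function by a shallow network $f$. Replace the labels by the values of $f$, and add a small multiple of a law whose support is the graph of $f$. After normalization, we obtain $\nu_0\in U$ whose support is the graph of $f$. Let $m$ be the number of neurons of $f$.

Suppose, for a contradiction, that $\{\nu\in U:\fs(\nu)>\varepsilon\}$ is dense in $U$. Fix an integer $J>2/\varepsilon$, and take $K,\eta_0,T,\cQ_1,\dots,\cQ_J$ from Proposition~\ref{prop:peaks}.

\emph{Step 1: small risk allows at most $K$ peaks.} Cover the graph of $f$ by finitely many open balls $O_l$ of radius $\eta_0/4$ with centers on it. If $\theta$ does not $\eta_0$-shadow $f$, then one of these balls has distance at least $\eta_0/2$ from the graph of $\cN_\theta$. In this case $\fL_\nu(\theta)\ge\frac14\eta_0^2\min_l\nu(O_l)$. The right-hand side is lower semicontinuous in $\nu$ and positive at $\nu_0$. So there is $\rho\in(0,1)$ such that $U$ contains the open $\rho$-ball around $\nu_0$ and
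\begin{equation}\label{eq:K}
 \cW(\nu,\nu_0)<\rho,\ \ \fL_\nu(\theta)<\rho\quad\Longrightarrow\quad h_Q(\theta)\ge T\text{ for at most $K$ of the cubes.}
\end{equation}

\emph{Step 2: the valleys.} For $s>0$, put
\[
 S_j=Ks\sum_{i=1}^ji,\qquad\kappa=\frac s{2JK+2}.
\]
Fix $s$ so small that $S_J+s<\rho$ and $\sqrt{KJs}<\rho/J$. Define
\[
 \cE(\nu)=\int|f(x)-y|^2\dd\nu,\qquad
 \cR_Q(\nu)=\int\one_{\operatorname{int}Q}(x)\max\{|y|-T,0\}^2\dd\nu .
\]
For $1\le j\le J$, let $U_j\subseteq U$ be the set of all $\nu$ with
\begin{equation}\label{eq:Uj}
\begin{gathered}
 \cW(\nu,\nu_0)<j\rho/J,\qquad\cE(\nu)<S_j+\kappa,\qquad\inf\fL_\nu<S_{j-1}+\kappa,\\
 \cR_Q(\nu)>is-\kappa\qquad(Q\in\cQ_i,\ i\le j).
\end{gathered}
\end{equation}
The function $\cE$ is continuous, and $\nu\mapsto\inf\fL_\nu$ is upper semicontinuous. The functions $\cR_Q$ are lower semicontinuous, even under weak convergence. Hence $U_j$ is open.

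A cube with $h_Q(\theta)\le T$ contributes at least $\cR_Q(\nu)$ to $\fL_\nu(\theta)$, and the cubes are disjoint. So all $\nu\in U_j$ and all $\theta$ satisfy
\begin{equation}\label{eq:low}
 \fL_\nu(\theta)\ge S_j-JK\kappa-s\,\omega_j(\theta),\qquad
 \omega_j(\theta)=\sum_{i=1}^ji\cdot\#\{Q\in\cQ_i:h_Q(\theta)>T\}.
\end{equation}
Define the open sets $\cO_i=\{\theta:h_Q(\theta)>T\text{ for all }Q\in\cQ_i\}$. We claim that
\begin{align}
 \nu\in U_j,\ \ \fL_\nu(\theta)<S_{j-1}+\kappa&\quad\Longrightarrow\quad\theta\in\cO_j,\label{eq:opt}\\
 \nu\in U_J,\ \ \theta\in\partial\cO_i&\quad\Longrightarrow\quad\fL_\nu(\theta)\ge S_J-Kis+\kappa+s/2.\label{eq:bar}
\end{align}
Note that $s-JK\kappa=\kappa+s/2$.

In \eqref{eq:opt}, the risk is below $\rho$, so \eqref{eq:K} applies. If $\theta\notin\cO_j$, then $\omega_j(\theta)\le Kj-1$. Then \eqref{eq:low} gives $\fL_\nu(\theta)\ge S_{j-1}+\kappa+s/2$, contrary to the assumption.

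In \eqref{eq:bar}, we may assume that $\fL_\nu(\theta)<\rho$, since $\rho>S_J+s$. All $K$ cubes of $\cQ_i$ have $h_Q(\theta)\ge T$, and equality holds for at least one of them. By \eqref{eq:K}, all other cubes have $h_Q(\theta)<T$. Thus $\omega_J(\theta)\le Ki-1$, and \eqref{eq:low} gives \eqref{eq:bar}.

\emph{Step 3: the induction hypothesis.} We construct successively laws $\nu_j\in U_j$, numbers $R_j\ge1+\sup_{\nu\in U}\int|y|^2\dd\nu$, and integers $N_j\le N_j'$. Here $N_j$ is given by Proposition~\ref{prop:barrier} for the triple $(R_j,s/4,\varepsilon/2)$. For $i\le j$, let $E_{i,j}^\nu$ be the event that some $n\in[N_i,N_i']$ satisfies
\[
 \Theta_n\in\cO_i,\qquad\fL_\nu(\Theta_n)<S_j-Kis+\kappa,\qquad|\Theta_k|<R_i(k+1)^\beta\quad(0\le k\le n).
\]
We will ensure that
\begin{equation}\label{eq:ind}
 \P_{\nu_j}(E_{i,j}^{\nu_j})>\varepsilon\qquad(1\le i\le j).
\end{equation}

We need the following semicontinuity. Let $\mu_l\to\mu$ weakly, and let $\fL_{\mu_l}\to\fL_\mu+S_{j'}-S_j$ locally uniformly, where $i\le j\le j'$. Then
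\begin{equation}\label{eq:lsc}
 \liminf_{l\to\infty}\P_{\mu_l}(E_{i,j'}^{\mu_l})\ge\P_\mu(E_{i,j}^\mu).
\end{equation}
Indeed, by Skorokhod's representation theorem we can couple the processes so that $\Theta_0$ is the same and the first $N_i'$ batches converge almost surely. The first $N_i'$ iterates are continuous functions of these variables, so they converge as well. The events are given by open conditions, and Fatou's lemma yields \eqref{eq:lsc}.

\emph{Step 4: the induction step.} Let $1\le j\le J$, and suppose that $\nu=\nu_{j-1}$ has been constructed. For small $\eta>0$, take $\theta_\eta$ from Proposition~\ref{prop:peaks}(i) for the family $\cQ_j$. By shadowing and the compactness of $\cX$, there is a Borel map $\phi_\eta\colon\cX\to\cX$ with finitely many values such that
\[
 |\phi_\eta(x)-x|<\eta\qquad\text{and}\qquad|\cN_{\theta_\eta}(\phi_\eta(x))-f(x)|<\eta\qquad(x\in\cX).
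\]
For $Q\in\cQ_j$, choose $x_Q\in\operatorname{int}Q$ such that $y_Q=\cN_{\theta_\eta}(x_Q)$ has $|y_Q|>1/\eta$. Put $\epsilon_Q=js/|y_Q|^2$. Let $\tilde\nu^\eta$ be the image of $\nu$ under $(x,y)\mapsto(\phi_\eta(x),y)$, and define
\[
 \nu^\eta=\Bigl(1-\sum_{Q\in\cQ_j}\epsilon_Q\Bigr)\tilde\nu^\eta+\sum_{Q\in\cQ_j}\epsilon_Q\operatorname{Dirac}_{(x_Q,y_Q)} .
\]
As $\eta\to0$, we have $\epsilon_Q\to0$ and $\epsilon_Q|y_Q|\to0$, while $\epsilon_Q|y_Q|^2=js$. This has the following consequences.
\begin{itemize}
\item $\nu^\eta\to\nu$ weakly, $\cE(\nu^\eta)\to\cE(\nu)+Kjs$, and $\fL_{\nu^\eta}\to\fL_\nu+Kjs$ locally uniformly.
\item $\limsup\cW(\nu^\eta,\nu)^2\le Kjs<(\rho/J)^2$. To see this, send a fraction $\epsilon_Q$ of $\nu$ to each $(x_Q,y_Q)$ and move the rest by $\phi_\eta$.
\item $\liminf\cR_Q(\nu^\eta)\ge js$ for $Q\in\cQ_j$, and $\liminf\cR_Q(\nu^\eta)\ge\cR_Q(\nu)$ for all other cubes.
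\item $\fL_{\nu^\eta}(\theta_\eta)\le(\sqrt{\cE(\nu)}+\eta)^2$, because $\theta_\eta$ fits the new atoms exactly.
\end{itemize}
We have $S_j-S_{j-1}=Kjs$. Moreover, $\cE(\nu)<S_{j-1}+\kappa$ and $\cW(\nu,\nu_0)\le(j-1)\rho/J$, also when $j=1$. Comparison with \eqref{eq:Uj} shows that $\nu^\eta\in U_j$ for small $\eta$. By \eqref{eq:lsc} and the induction hypothesis, we can fix such an $\eta$ with $\P_{\nu^\eta}(E_{i,j}^{\nu^\eta})>\varepsilon$ for all $i<j$.

Since $U_j$ is open, and by \eqref{eq:lsc} with $j'=j$, these properties persist on a $\cW$-neighborhood of $\nu^\eta$. By the assumed density, this neighborhood contains a law $\nu_j$ with $\fs(\nu_j)>\varepsilon$.

Choose $R_j$ so large that, with $\P_{\nu_j}$-probability greater than $\varepsilon$, the run is successful and $\sup_k(k+1)^{-\beta}|\Theta_k|<R_j$. This determines $N_j$. On this event, $\fL_{\nu_j}(\Theta_n)<S_{j-1}+\kappa$ for some $n\ge N_j$, by \eqref{eq:Uj}. For this $n$ we have $\Theta_n\in\cO_j$, by \eqref{eq:opt}. So \eqref{eq:ind} also holds for $i=j$ if $N_j'$ is large enough. This completes the induction.

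\emph{Step 5: the contradiction.} Let $\nu=\nu_J$ and $i\le J$. With $\P_\nu$-probability greater than $\varepsilon/2$, both $E_{i,J}^\nu$ and the event of Proposition~\ref{prop:barrier} for $(R_i,s/4,\varepsilon/2)$ occur. In this case there is $n$ with $\Theta_n\in\cO_i$ such that the risk is below $S_J-Kis+\kappa+s/4$ on the whole polygonal path from $\Theta_n$ onwards. By \eqref{eq:bar}, this path never meets $\partial\cO_i$. Hence
\[
 \P_\nu\bigl(\Theta_n\in\cO_i\cap\{\fL_\nu<\rho\}\text{ for all large }n\bigr)>\varepsilon/2\qquad(1\le i\le J).
\]
By \eqref{eq:K}, the sets $\cO_i\cap\{\fL_\nu<\rho\}$ are pairwise disjoint. Therefore $J\varepsilon/2<1$, contrary to the choice of $J$.
\end{proof}

\subsection{High probability for growing architectures}

\begin{theorem}\label{thm:high}
Let $A$ be admissible. Let $(\ell^k)_{k\in\N}$ be architectures that satisfy one of the following two conditions:
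\begin{enumerate}[(a)]
\item all hidden widths are at least $\delta$, and $\ell_1^k\to\infty$;
\item all hidden widths exceed $d+\delta$, and $\fd(\ell^k)\to\infty$.
\end{enumerate}
For each $k$, fix an arbitrary initial law and a method as in Setting~\ref{set2} for $\ell^k$, with success probability $\fs_k$. Let $(\varepsilon_k)\subseteq(0,1)$. Then all $\nu$ in a dense $G_\delta$ subset of $\cP$ satisfy $\fs_k(\nu)\le\varepsilon_k$ for infinitely many $k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
In case (b), the number of hidden neurons tends to infinity, and $\ell^k_v-d-\delta\ge\ell^k_v/(d+\delta+1)$ for every hidden layer. So in both cases Lemma~\ref{lem:emu}(ii) shows that, for each $m$ and all large $k$, the set $\cC(\ell^k)$ contains all shallow networks with $m+3$ neurons.

Let $\cU_k$ be the interior of $\{\fs_k\le\varepsilon_k\}$. By Proposition~\ref{prop:adv}, every non-empty open subset of $\cP$ meets $\cU_k$ for all large $k$. Thus $\bigcup_{k\ge k_0}\cU_k$ is open and dense for every $k_0$. By Baire's theorem, $\bigcap_{k_0}\bigcup_{k\ge k_0}\cU_k$ is a dense $G_\delta$ set, and it has the required property.
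\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:high}]
Fix $k$, and let $L$ be the depth of $\ell^k$. Adam satisfies Setting~\ref{set2} with $\beta=\min\{\varkappa,1\}/(14L)$, and all its trajectories are tame.

Standard SGD with $c_k\le1$ satisfies Setting~\ref{set2} with $\Gamma=1$, $\alpha=\frac12$, and $\beta=1/(14L)$. Choose $R\ge k$ so large that
\[
 \P\Bigl(|\Theta_0^k|\le R\ \text{ and }\ 2\max_\cX|\cN_{\Theta_0^k}|^2+2k\le R\Bigr)\ge1-\varepsilon_k/4 .
\]
On this event, \eqref{eq:start} holds for $n=0$ and every $\nu$ with $\int|y|^2\dd\nu\le k$. We have $\sigma_0\le Cc_k^2$, uniformly in the batch sizes. So for small $c_k$, Proposition~\ref{prop:barrier} applies to the triple $(R,\frac12,\varepsilon_k/4)$ with $N=0$.

For both methods, the trajectory is therefore tame with probability at least $1-\varepsilon_k/2$ whenever $k\ge\int|y|^2\dd\nu$. For such $k$, the probability in \eqref{eq:high} is at least $1-\varepsilon_k/2-\fs_k(\nu)$. It remains to apply Theorem~\ref{thm:high} to the sequence $(\varepsilon_k/2)$.
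\end{proof}

\end{document}
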